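# A Short Proof of the Profit–Buffer Tradeoff for Dynamic Product Assembly

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the assembly plant of Neely and Huang, which buys $M$ raw materials and prices $K$ products in slotted time, with bounded purchases and demands. Their main theorem concerns i.i.d. supply and demand states and an initial inventory in a prescribed range. It says that a queue-based policy with parameter $V$ earns within $O(1/V)$ of the optimal time average profit, using buffers of size $O(V)$. We give a short, self-contained proof with the same constants, including the finite-horizon bound and, for a fixed tie-breaking rule, convergence with probability 1. The proof needs no optimal stationary policy, convex hull, convergent subsequence, or classification of Markov states. The characterization of optimal profit, formerly a prerequisite, becomes a corollary.

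## 1. Introduction

This paper revisits the problem of running an assembly plant for maximum time average profit. On each slot the plant observes the state of its suppliers and customers, buys raw materials, and prices its products. Neely and Huang [1] designed the Joint Purchasing and Pricing (JPP) algorithm for this problem. For i.i.d. states and a suitable initial inventory, their main result [1, Theorem 3] has three parts: inventories stay in a box of size $O(V)$; expected average profit is within $B/V$ of optimal, up to an explicit transient term; and actual average profit converges with probability 1 to a limit that is at most $B/V$ below optimal. Here $B$ is a constant that does not depend on $V$.

The drift calculation in [1] is short, and most of the work goes into its benchmark. First, arbitrary policies are reduced to stationary randomized ones, using convex hulls and a diagonal subsequence [1, Appendix A]. Next, the proof needs a stationary policy that attains the optimum and buys each material at exactly the rate it is consumed [1, Corollary 1, stated there without a full proof]. Exact balance matters because the weights in the drift can have either sign. Finally, convergence is obtained from the ergodic theory of finite Markov chains, with separate arguments for recurrent and transient states.

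We avoid constructing a benchmark policy. Instead we write down a function $g(\lambda)$, the most that a slot can earn in expectation when changes in stock are valued at prices $\lambda$. No policy has long-run profit above $\inf g$. JPP earns exactly $g$ at its own current prices, so it earns at least $\inf g$, less a stock adjustment that telescopes. The formula for $g$ uses only the positive parts of profit margins. This handles partially filled orders, and it shows that negative prices cannot lower $g$, which removes the need for exact balance. Convergence follows from one linear decomposition and two textbook martingale facts, which are the only cited results in the proof.

The closest prior work, and the simplest earlier route that we know, is Huang and Neely [2]. It treats general processing networks and already replaces the optimal stationary policy by a dual function. However, it still reaches that function in stages: it bounds stable policies by a convexified program, using Carathéodory's theorem, and then identifies the dual of that program. It assumes finitely many network states and does not treat convergence with probability 1. Our proof omits both stages and allows countably many states, as [1] does. Work in [3] compares against the closure of the set of one-slot expectations, and quotes the characterization of the optimum. Work in [4] uses martingales to prove one-sided probability 1 bounds, which do not give existence of the limit.

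The individual tools are known. The Lyapunov function and the calculation behind the queue bounds are from [1], which builds on the drift-plus-penalty method [5]. Backlogs are interpreted as Lagrange multipliers in [6]. Direct Lagrangian bounds on all policies are familiar in revenue management [7]. Work in [8] combines such a bound with dual descent for resources that cannot be replenished. Deducing a duality theorem from an algorithm's guarantee, as we do in Corollary 1, is an idea found in [9] and [8]. The linear decomposition is the gain–bias decomposition [10, Chapter 8], and its use with martingales is standard [11, Chapter 17]. Our contribution is to combine these tools into a proof of the whole theorem in which the reduction to stationary policies is never needed.

Section 2 gives the model. Section 3 bounds the profit of every policy, and Section 4 proves the main theorem. Section 5, on which the main proof does not depend, recovers the non-i.i.d. guarantees of [1].

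## 2. System Model

Time is slotted, with $t\in\{0,1,2,\ldots\}$. The inventory is a non-negative integer vector $Q(t)=(Q_1(t),\ldots,Q_M(t))$. One unit of product $k$ costs $\alpha_k\ge0$ to assemble and consumes the non-negative integer vector $\beta_k=(\beta_{1k},\ldots,\beta_{Mk})$ of materials. Every material is used by some product. Vector inequalities and the positive part $u^+=\max[u,0]$ are taken entrywise.

### 2.1 Pricing and Consumer Demand

The plant observes a demand state $Y(t)$ in a countable set. For each product it chooses whether to offer it, $Z_k(t)\in\{0,1\}$, and a price $P_k(t)$ in a compact set $\mathcal P_k\subset[0,\infty)$ with largest element $P_{k,max}$.

Integer demands $0\le D_k(t)\le D_{k,max}$ then arrive. Given everything so far, their joint law is a fixed function of the current states and decisions. The mean of $D_k(t)$ is $F_k(P_k(t),Y(t))$, where $F_k$ is continuous in the price. The plant sells integer amounts $\tilde D_k(t)$ subject to
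$$0\le \tilde D_k(t)\le Z_k(t)D_k(t),\qquad \sum_k\beta_k\tilde D_k(t)\le Q(t).$$
Thus a slot consumes at most $\mu_{m,max}=\sum_k\beta_{mk}D_{k,max}$ units of material $m$.

### 2.2 Raw Material Purchasing

The plant also observes a supply state $X(t)$ in a countable set. A state $x$ specifies unit costs $x_m\ge0$ and available amounts $s_m\ge0$. Before demands arrive, the plant buys a vector $A(t)\in\mathcal A(X(t))$, where $\mathcal A(x)$ consists of the integer vectors $a$ with
$$0\le a_m\le\min[A_{m,max},s_m]\ \text{ for all } m,\qquad \sum_m x_ma_m\le c_{max}.$$
The constants $A_{m,max}$ and $c_{max}$ are finite and non-negative. Setting entries of a feasible purchase to zero leaves it feasible.

### 2.3 The Maximum Profit Objective

The profit and the change in inventory on slot $t$ are
$$\phi(t)=\sum_k(P_k(t)-\alpha_k)\tilde D_k(t)-\sum_m x_m(t)A_m(t),$$
$$\delta(t)=Q(t+1)-Q(t)=A(t)-\sum_k\beta_k\tilde D_k(t).$$
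The profit, called $\phi_{actual}(t)$ in [1], is bounded. Also $-\mu_{m,max}\le\delta_m(t)\le A_{m,max}$.

Until Section 5, $X(t)$ and $Y(t)$ have fixed marginal laws $\pi(x)$ and $\pi(y)$. Let $H(t)$ be the history before slot $t$, including $Q(t)$. The states are *i.i.d.* if the pair $(X(t),Y(t))$ has the same law on every slot and is independent of $H(t)$.

An *$(X,Y)$-only policy* draws $A$ from a law depending on $X$ and $(Z,P)$ from a law depending on $Y$. It sells $\tilde D_k=Z_kD_k$ without regard to inventory. The benchmark of [1, Theorem 1] is the value of the one-slot program
$$\phi^{opt}=\sup\big\{\mathbb E\{\phi\}\ :\ (X,Y)\text{-only policies with }\mathbb E\{\delta\}\ge0\big\}.\tag{1}$$
We neither need nor prove that this supremum is attained.

## 3. Bounding Maximum Time Average Profit

Value the materials at *shadow prices* $\lambda\in\mathbb R^M$. On any slot, profit plus the change in stock value is
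$$\phi+\lambda\cdot\delta=\sum_m(\lambda_m-x_m)A_m+\sum_k(P_k-\alpha_k-\lambda\cdot\beta_k)\tilde D_k.\tag{2}$$
Define
$$G(\lambda,x,y)=\max_{a\in\mathcal A(x)}\sum_m(\lambda_m-x_m)^+a_m+\sum_k\max_{p\in\mathcal P_k}\,(p-\alpha_k-\lambda\cdot\beta_k)^+F_k(p,y).\tag{3}$$
For each $\lambda$, this is a bounded non-negative function of $(x,y)$. Averaging over the laws $\pi$, put
$$g(\lambda)=\mathbb E\{G(\lambda,X,Y)\},\qquad \phi^{dual}=\inf_{\lambda\in\mathbb R^M}g(\lambda).$$

**Lemma 1** (One-Slot Bound). *Fix $\lambda\in\mathbb R^M$ and states $x,y$.*

*(a) Any choice of $A,Z,P$, with any rule for choosing $0\le\tilde D_k\le Z_kD_k$, satisfies $\mathbb E\{\phi+\lambda\cdot\delta\}\le G(\lambda,x,y)$.*

*(b) $G(\lambda^+,x,y)\le G(\lambda,x,y)$.*

*Proof.* (a) In (2), replace each coefficient by its positive part, then replace $\tilde D_k$ by $D_k$. Neither step decreases the sum. Now average over the demands.

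(b) Passing from $\lambda$ to $\lambda^+$ leaves $(\lambda_m-x_m)^+$ unchanged, because $x_m\ge0$. It cannot decrease $\lambda\cdot\beta_k$, because $\beta_k\ge0$. ∎

**Theorem 1** (Profit Bound). *We have $\phi^{opt}\le\phi^{dual}$. Further, if $\mathbb E\{Q_m(0)\}<\infty$ for all $m$, then every control algorithm satisfies*
$$\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\mathbb E\{\phi(\tau)\}\le\phi^{dual}.$$

*Proof.* Fix $\lambda$. Applying Lemma 1(a) at $\lambda^+$, and then Lemma 1(b), gives on every slot
$$\mathbb E\{\phi\}\le g(\lambda)-\lambda^+\cdot\mathbb E\{\delta\}.$$
For a policy that is feasible in (1), the right side is at most $g(\lambda)$. For a control algorithm, $\sum_{\tau<t}\delta(\tau)\ge-Q(0)$, so the average of the right side over $t$ slots is at most $g(\lambda)+\lambda^+\cdot\mathbb E\{Q(0)\}/t$. Let $t\to\infty$ and take the infimum over $\lambda$. ∎

It therefore suffices to compare JPP with $\phi^{dual}$.

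## 4. The Dynamic Purchasing and Pricing Algorithm

### 4.1 JPP in Terms of Shadow Prices

Fix $V>0$ and a vector $\theta$ such that, for every $m$,
$$\theta_m\ \ge\ 2\mu_{m,max}+\max_{k:\,\beta_{mk}>0}\ \frac{V(P_{k,max}-\alpha_k)+\sum_{i\ne m}\beta_{ik}A_{i,max}}{\beta_{mk}}.\tag{4}$$
The choice in [1] is equality in (4). Define
$$\lambda(t)=\frac{\theta-Q(t)}V,\qquad L(q)=\frac12\|q-\theta\|^2,\qquad B=\frac12\sum_m\max[A_{m,max}^2,\mu_{m,max}^2].$$
After its objectives are rescaled, the algorithm of [1] reads as follows.

*Joint Purchasing and Pricing (JPP).* On each slot $t$:

1. *Purchasing.* Choose $A(t)$ to maximize $\sum_m(\lambda_m(t)-x_m(t))a_m$ over $a\in\mathcal A(X(t))$.
2. *Pricing.* Choose $P_k(t)$ to maximize $(p-\alpha_k-\lambda(t)\cdot\beta_k)F_k(p,Y(t))$ over $p\in\mathcal P_k$. Offer product $k$ exactly when this maximum is positive and $Q_m(t)\ge\mu_{m,max}$ for every material $m$ that it uses.
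3. *Queue update.* Sell $\tilde D_k(t)=Z_k(t)D_k(t)$. The stock test in Step 2 makes this feasible.

We say that *tie-breaking is fixed* if the maximizers are selected by a time-invariant rule that depends only on $(Q(t),X(t),Y(t))$ and, possibly, fresh randomness.

### 4.2 Deterministic Queue Bounds

Let $\mathcal S$ be the finite set of integer vectors $q$ with $\mu_{m,max}\le q_m\le\theta_m+A_{m,max}$ for all $m$. The next argument condenses [1, Lemmas 2 and 3].

**Lemma 2** (Invariant Box). *Under JPP with $\theta$ satisfying (4), if $Q(t)\in\mathcal S$ then $Q(t+1)\in\mathcal S$.*

*Proof.* If queue $m$ rises, then $A_m(t)>0$. This forces $\lambda_m(t)\ge x_m(t)\ge0$, since otherwise cancelling that purchase would improve Step 1. So $Q_m(t)\le\theta_m$, and $Q_m(t+1)\le\theta_m+A_{m,max}$.

If queue $m$ falls, then some product $k$ with $\beta_{mk}>0$ is offered, so $\lambda(t)\cdot\beta_k<P_{k,max}-\alpha_k$. Using $V\lambda_i(t)\ge-A_{i,max}$ for $i\ne m$, and then (4), we get
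$$\beta_{mk}(\theta_m-Q_m(t))<V(P_{k,max}-\alpha_k)+\sum_{i\ne m}\beta_{ik}A_{i,max}\le\beta_{mk}(\theta_m-2\mu_{m,max}).$$
So $Q_m(t)>2\mu_{m,max}$, and $Q_m(t+1)>\mu_{m,max}$. ∎

### 4.3 Performance Analysis

**Theorem 2** (Performance of JPP). *Let $V>0$, let $\theta$ satisfy (4), and let $Q(0)\in\mathcal S$. Suppose the states are i.i.d. Then under JPP:*

*(a) For all $m$ and $t$, we have $\mu_{m,max}\le Q_m(t)\le\theta_m+A_{m,max}$. With equality in (4), the upper bound is $O(V)$.*

*(b) For all $t>0$,*
$$\frac1t\sum_{\tau=0}^{t-1}\mathbb E\{\phi(\tau)\}\ \ge\ \phi^{dual}-\frac BV-\frac{\mathbb E\{L(Q(0))\}}{Vt}.$$

*(c) If tie-breaking is fixed, then with probability 1 the time average profit converges, and*
$$\lim_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\phi(\tau)\ \ge\ \phi^{dual}-\frac BV.$$

Since $\phi^{dual}\ge\phi^{opt}$, this gives [1, Theorem 3] with the same constants. By Theorem 1, taking $V=B/\epsilon$ brings JPP within $\epsilon$ of the long-run expected profit of every algorithm, with buffers of size $O(1/\epsilon)$.

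Fixed tie-breaking is implicit in [1], whose proof treats $Q(t)$ as a time-homogeneous Markov chain. Section 4.5 shows that convergence can fail without it.

*Proof* (Theorem 2, parts (a) and (b)). Part (a) follows from Lemma 2. In particular, the stock test in Step 2 always passes.

Step 1 attains the first maximum in (3), because purchases with a negative coefficient can be set to zero. Step 2 attains the other maxima, because a product without a positive expected margin is withheld. So (2) gives
$$\mathbb E\{\phi(\tau)+\lambda(\tau)\cdot\delta(\tau)\}=\mathbb E\{G(\lambda(\tau),X(\tau),Y(\tau))\}.$$
Expanding the square in $L$ gives
$$V\lambda(\tau)\cdot\delta(\tau)=L(Q(\tau))-L(Q(\tau+1))+\tfrac12\|\delta(\tau)\|^2.$$
Sum both identities over $\tau<t$. Since $\frac12\|\delta(\tau)\|^2\le B$ and $L\ge0$,
$$\sum_{\tau=0}^{t-1}\mathbb E\{\phi(\tau)\}\ \ge\ \sum_{\tau=0}^{t-1}\mathbb E\{G(\lambda(\tau),X(\tau),Y(\tau))\}-\frac{Bt+\mathbb E\{L(Q(0))\}}V.\tag{5}$$
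For i.i.d. states, $\lambda(\tau)$ is independent of $(X(\tau),Y(\tau))$. Each term of the sum on the right is then $\mathbb E\{g(\lambda(\tau))\}\ge\phi^{dual}$. ∎

Part (c) uses two standard facts [12, Chapters 11 and 12]. A uniformly bounded martingale converges with probability 1. A martingale with $N(0)=0$ and uniformly bounded increments satisfies $N(t)/t\to0$ with probability 1.

*Proof* (Theorem 2, part (c)). Given $H(t)$, the law of $(\phi(t),Q(t+1))$ is a fixed function of $Q(t)\in\mathcal S$. Let $\Pi$ be the transition matrix on $\mathcal S$, and let $r(q)$ be the mean profit at inventory $q$.

The kernel and range of $I-\Pi$ meet only in $0$. Indeed, if $u=\Pi u$ and $u=w-\Pi w$, then $tu=w-\Pi^tw$ is bounded in $t$, so $u=0$. Their dimensions add up to $|\mathcal S|$, so we can write
$$r=v+h-\Pi h\qquad\text{with }\ \Pi v=v.$$
Define $N(t)$ by
$$\sum_{\tau=0}^{t-1}\phi(\tau)=\sum_{\tau=0}^{t-1}v(Q(\tau))+h(Q(0))-h(Q(t))+N(t).\tag{6}$$
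The increments of $N$ are bounded, and their conditional mean is $(r-v-h+\Pi h)(Q(t))=0$. Also, $v(Q(t))$ is a bounded martingale. Dividing (6) by $t$ shows that the time average profit converges to $\lim_t v(Q(t))$ with probability 1.

Finally, start from any $q\in\mathcal S$. The expectation of (6) is $tv(q)+O(1)$, so part (b) gives $v(q)\ge\phi^{dual}-B/V$. Hence $\lim_t v(Q(t))$ obeys the same bound. ∎

This completes the proof of the main theorem.

### 4.4 On the Equality of the Two Benchmarks

The characterization of optimal profit in [1, Theorem 1] now follows, because JPP itself supplies nearly optimal solutions of (1).

**Corollary 1** (Maximum Time Average Profit). *We have $\phi^{dual}=\phi^{opt}$. Hence no algorithm with finite expected initial inventory has $\limsup$ time average expected profit above $\phi^{opt}$.*

*Proof.* Both quantities depend only on the marginal laws of the states, so we may take the states to be i.i.d. Choose $\theta$ satisfying (4) with $\theta_m\ge\mu_{m,max}$, and start JPP at $Q_m(0)=\mu_{m,max}$ for all $m$. Then $Q(t)\ge Q(0)$ by Theorem 2(a).

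Let $\sigma$ be an independent slot, uniform on $\{0,\ldots,t-1\}$. The laws of $A(\sigma)$ given $X(\sigma)$, and of $(Z(\sigma),P(\sigma))$ given $Y(\sigma)$, define an $(X,Y)$-only policy. It has $\mathbb E\{\delta\}=\mathbb E\{Q(t)-Q(0)\}/t\ge0$, so it is feasible in (1). Its mean profit is the left side of Theorem 2(b). Thus
$$\phi^{opt}\ge\phi^{dual}-\frac BV-\frac{L(Q(0))}{Vt}.$$
Let $t\to\infty$, then $V\to\infty$, and apply Theorem 1. ∎

### 4.5 On Tie-Breaking

Take $M=K=V=\beta_{11}=A_{1,max}=D_{1,max}=c_{max}=1$ and $\alpha_1=0$. Let the material always be available at cost 1, let the only sale price be 2, and let demand be Bernoulli with mean $1/2$. Equality in (4) gives $\theta_1=4$. JPP offers the product when $Q\ge3$, buys when $Q\le2$, and is indifferent about buying at $Q=3$.

Start from $Q(0)=3$. Always buying at the tie keeps $Q$ in $\{3,4\}$ and earns $1/2$ per slot. Never buying at the tie keeps $Q$ in $\{2,3\}$ and earns $1/3$ per slot. If the two rules alternate over intervals that grow fast enough, the time average does not converge. So part (c) needs a convention on ties, while parts (a) and (b) do not.

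## 5. Ergodic and Arbitrary Supply and Demand Processes

Lemma 2 and inequality (5) make no assumption on the law of the states. They also yield [1, Theorems 4 and 5], once the shadow prices are frozen over a frame as in [13]. Fix an integer $T\ge1$, and call $\{jT,\ldots,jT+T-1\}$ *frame $j$*.

**Theorem 3** (Non-I.I.D. States). *Run JPP with $V>0$, $\theta$ satisfying (4), and $Q(0)\in\mathcal S$. Then $Q(t)\in\mathcal S$ for all $t$, and the following hold.*

*(a) Suppose some $(X,Y)$-only policy, run on the same states with its own randomness, has this property on every frame $j$: conditionally on JPP's inventory $Q(jT)$, its expected average profit is at least $\phi^{opt}-\epsilon$, and its expected average of each $\delta_m$ lies in $[-\epsilon,\epsilon]$. Then*
$$\liminf_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\mathbb E\{\phi(\tau)\}\ge\phi^{opt}-\frac{BT}V-\epsilon\Big(1+\sum_m\frac{\max[\theta_m,A_{m,max}]}V\Big).$$

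*(b) Suppose the states are arbitrary fixed sequences. Let $\phi_T(jT)$ be the supremum of expected total profit on frame $j$, over policies that know the states, sell $\tilde D_k=Z_kD_k$ without regard to inventory, and have zero expected total change in inventory on the frame. Then for all $J\ge1$,*
$$\frac1{JT}\sum_{\tau=0}^{JT-1}\mathbb E\{\phi(\tau)\}\ge\frac1{JT}\sum_{j=0}^{J-1}\phi_T(jT)-\frac{BT}V-\frac{\mathbb E\{L(Q(0))\}}{VJT}.$$

The decaying memory property assumed in [1, Theorem 4] implies the hypothesis of part (a).

*Proof.* Put $b_m=\max[A_{m,max},\mu_{m,max}]$. As $\lambda_m$ increases, the purchasing term of (3) rises at rate at most $A_{m,max}$, and the sum of the pricing terms falls at rate at most $\mu_{m,max}$. So $G$ is $b_m$-Lipschitz in $\lambda_m$.

Each $\lambda_m(t)$ moves by at most $b_m/V$ per slot. Replacing $\lambda(jT+i)$ by $\lambda(jT)$ therefore changes $G$ by at most $i\sum_m b_m^2/V=2Bi/V$, which averages to $B(T-1)/V$ over the frame. Write $\Gamma_j=\sum_{\tau\in\text{frame }j}G(\lambda(jT),X(\tau),Y(\tau))$. Then (5) gives
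$$\frac1{JT}\sum_{\tau=0}^{JT-1}\mathbb E\{\phi(\tau)\}\ge\frac1{JT}\sum_{j=0}^{J-1}\mathbb E\{\Gamma_j\}-\frac{BT}V-\frac{\mathbb E\{L(Q(0))\}}{VJT}.$$

For (a), Lemma 1(a) applied to the assumed policy gives
$$\frac1T\,\mathbb E\{\Gamma_j\mid Q(jT)\}\ge\phi^{opt}-\epsilon-\epsilon\sum_m|\lambda_m(jT)|,$$
and $V|\lambda_m(jT)|\le\max[\theta_m,A_{m,max}]$. Let $J\to\infty$. Profits are bounded, so restricting to multiples of $T$ does not change the $\liminf$.

For (b), Lemma 1(a) gives $\sum_{\tau\in\text{frame }j}G(\lambda,X(\tau),Y(\tau))\ge\phi_T(jT)$ for every $\lambda$. Hence $\Gamma_j\ge\phi_T(jT)$. ∎

## 6. Conclusions

For i.i.d. states, the profit guarantee of JPP comes from reading the identity (2) twice. At fixed shadow prices it bounds every policy from above. At the prices $(\theta-Q(t))/V$ it bounds JPP from below, at a cost of $B/V$ per slot. Both bounds are expressed through the same function $g$, so no comparison policy has to be constructed, and the characterization of optimal profit follows afterwards.
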